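# Complexity versus Cycles for Many Views

Claude

*Autonomous unpublished manuscript*

## The Price of Tree-like Agreement Graphs in Co-regularization

**Abstract.** Co-regularization with $V$ views has one agreement weight for each pair of views. We ask how close to a tree the graph of these weights can be made, when all parameters may be retuned for the target. Consider ridge and unlabeled agreement penalties, with $V=(t+1)N^2$ and $N\ge34$. We construct linear views on which every graph with at most $t$ independent cycles loses a factor $\Omega(\sqrt{\log N})$ in Rademacher complexity against a graph with at most $2V$ edges. Under the square loss of the averaged predictor, it also needs $\Omega(\log N)$ times more labels. Both orders are exact for the family containing the example, in which each view misses one block of features. For arbitrary kernels, we bound the loss in complexity by $O(\min\{\log V,\,1+V/t\})$. Hence a linear number of cycles always keeps the loss bounded, and $o(V)$ cycles do not.

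## 1 Introduction

When many sensors record the same object, one can train a predictor for each of them and penalize their disagreement on unlabeled data. This is co-regularization (Sindhwani et al., 2005; Brefeld et al., 2006). The Rademacher complexity of the resulting class was computed for two views in (Rosenberg & Bartlett, 2007). In (Maillard & Vayatis, 2009), the computation was extended to $V$ views with a separate weight for each pair. As that paper points out, this brings $O(V^2)$ parameters. Its formula also requires inverting matrices that couple all the views.

For given weights, the bound of Maillard and Vayatis is tight up to a constant. What could be improved is the number and the arrangement of the weights. The most attractive arrangement is a tree: it has $V-1$ weights, and its views can be eliminated one leaf at a time. If latent consensus functions are allowed as vertices, trees also cover uniform weights and the consensus model of (Yu et al., 2011). This raises two questions. (i) Does a well-chosen tree always do as well as the best graph, up to a constant? (ii) If not, how many cycles are needed?

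Later analyses of many-view kernels take the coupling between views as given (Rosenberg et al., 2009; Minh et al., 2016), and we know of no lower bound that compares agreement graphs. Spectral sparsification (Batson et al., 2012) shows that $(1+\delta)V$ edges are enough. Trees are poor spectral approximations, but this does not answer (i). A learner does not need to preserve the whole class. It only needs some class of small complexity that contains a good predictor.

In the sequel, we answer (i) negatively, both for the Rademacher complexity and for the square risk of the algorithm. For views that each miss one block of features, we then determine the worst-case price of a budget of $t$ cycles. It is of order $\sqrt{\log(V/(t+1))}$ in complexity, the lower bound being proved when $V/(t+1)$ is a large square. For arbitrary kernels we obtain the threshold asked for in (ii), but not the exact rate.

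The proofs reduce learning to the design of a resistor network, and they borrow from that subject. Optimal weights for the total effective resistance, including those of a tree, are studied in (Ghosh et al., 2008). That moving loads favor loops was observed numerically in (Katifori et al., 2010) and (Corson, 2010). The vector-valued flow cost used below appears in (Lonardi et al., 2021), with a three-vertex example where a loop wins. Our lower bound rests on the known logarithmic divergence of planar branched transport at the critical exponent $1/2$ (Xia, 2003; Bernot et al., 2009), which we quantify for vector flows on graphs with cycles. Our upper bounds use hierarchical gathering in the manner of (Guha et al., 2000) and tree embeddings in the manner of (Awerbuch & Azar, 1997). The new elements are the reduction from co-regularization and the matching bounds on the gain from cycles.

Section 2 sets up the problem. Section 3 contains the reduction and the lower bound, and Section 4 the upper bounds. All proofs are in the Appendix.

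## 2 Setup for Agreement Graphs

Throughout, $V\ge2$ and $|\cdot|$ is the Euclidean norm. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line.

**Co-regularized classes.** We have $l$ labeled and $u$ unlabeled i.i.d. points. View $v$ has an RKHS with norm $\|\cdot\|_v$. A multi-predictor is $f=(f_1,\dots,f_V)$, with $f_v$ in the span of the sample in view $v$. Its output is $\phi_f=\frac1V\sum_v f_v$. We write $\|g\|_U^2$ for the mean of $g^2$ over the unlabeled points.

**Definition 1 (Penalty).** For $\theta=(\lambda,c)$ with $\lambda_v>0$ and $c_{vw}=c_{wv}\ge0$, let
$$\pi_\theta(f)=\sum_v\lambda_v\|f_v\|_v^2+\sum_{v<w}c_{vw}\|f_v-f_w\|_U^2,\qquad \mathcal J_\theta=\{\phi_f:\pi_\theta(f)\le1\}.$$
The algorithm outputs $\hat\phi_\theta=\phi_{f^*}$, where $f^*$ minimizes $\frac1l\sum_{i\le l}(\phi_f(x_i)-y_i)^2+\pi_\theta(f)$.

The risk of $\phi$ is $\mathbb E(\phi(X)-Y)^2$. The Rademacher complexity is
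$$R_l(\mathcal J)=\mathbb E_\sigma\sup_{\phi\in\mathcal J}\Big|\frac2l\sum_{i\le l}\sigma_i\phi(x_i)\Big|.$$

Up to the scaling of the weights, this is the penalty of (Maillard & Vayatis, 2009) without the smoothness and labeled agreement terms. We omit these two because an unrestricted similarity graph could encode the labels, and labeled agreement would supply a second graph on the views. Theorem 3 holds with both terms present.

**Counting cycles.** Let $L_c$ be the $V\times V$ Laplacian of the weights $c$, and $L_c^+$ its pseudoinverse. We call $c$ connected if its positive weights connect all the views.

**Definition 2 (Cycle budget).** We write $c\in\mathcal G_t$ if there is a graph $H$ with positive weights $\omega$ such that:

- the vertices of $H$ are the views, possibly with some extra *latent* vertices;
- $H$ becomes a forest after deleting at most $t$ edges;
- for every $\alpha\in\mathbb R^V$, $\alpha^TL_c\alpha$ is the minimum of $\sum_{ab\in H}\omega_{ab}(\alpha_a-\alpha_b)^2$ over the values at the latent vertices.

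$\mathcal G_\infty$ is the set of all weights. Uniform weights come from a star with a latent center, so they belong to $\mathcal G_0$. Our lower bounds allow latent vertices, and our upper bounds use none.

**Definition 3 (Best complexity).** For a predictor $\phi$,
$$\mathfrak R_t(\phi)=\inf\{R_l(\mathcal J_\theta):\ \phi\in\mathcal J_\theta,\ c\in\mathcal G_t\}.$$
Predictors that coincide on the support of the distribution are identified.

**Views with a blind spot.** In our examples, each view sees a slightly distorted label and all but one of $V$ blocks of irrelevant features.

**Definition 4 (Blind-spot model).** Fix an integer $m\ge1$ and distinct points $p_1,\dots,p_V\in\mathbb R^q$, with $q\le V$, $\sum_vp_v=0$ and $|p_v|\le1/(2V)$. Let $Y\in\{\pm1\}$, $\xi\in\{\pm1\}^q$ and $Z_1,\dots,Z_V\in\{\pm1\}^m$ consist of independent uniform signs. The label is $Y$. View $v$ has the linear kernel on
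$$x^{(v)}=\big(Y+\langle p_v,\xi\rangle,\ (Z_j)_{j\ne v}\big).$$

The average $\phi_0$ of the first coordinates equals $Y$. The points $p_v$ determine how much these coordinates disagree.

## 3 A Lower Bound for Graphs with Few Cycles

### 3.1 Preliminaries

A sample from a blind-spot model is called *regular* if it satisfies two conditions.

- **(R1)** The second moment matrix of $(Y,\xi,Z_1,\dots,Z_V)$ over the unlabeled points lies between $\frac12I$ and $2I$.
- **(R2)** For each $j$, the $l\times m$ matrix $\mathbf Z_j$ of labeled values of $Z_j$ satisfies $\mathbf Z_j\mathbf Z_j^T\succeq\frac m2I$.

By the usual singular value bounds for sign matrices (Vershynin, 2012, Theorem 5.39), the sample is regular with probability at least $0.99$ when $u\ge CmV$ and $m\ge C(l+\log V)$.

For connected $c$, define
$$\Phi(c)=\operatorname{tr}(L_c^+)\sum_{v<w}c_{vw}|p_v-p_w|^2,\qquad \Phi_t=\inf\{\Phi(c):c\in\mathcal G_t\text{ connected}\}.$$
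If $c_{vw}$ is the conductance of a wire from $p_v$ to $p_w$, then $V\Phi(c)$ is the total effective resistance times the volume of wire. A unit-weight star centered at one view shows that $\Phi_t\le1$. Put $\Phi^*(c)=\min\{1,\Phi(c)\}$, and $\Phi^*(c)=1$ if $c$ is not connected. Thus $\Phi^*(c)\ge\Phi_t$ for all $c\in\mathcal G_t$.

**Proposition 1 (Reduction).** *Consider a blind-spot model.*

*(a) Assume (R1), and let $c$ be connected. There is a $\theta$, independent of the sample and with weights proportional to $c$, such that $\phi_0\in\mathcal J_\theta$ and*
$$R_l(\mathcal J_\theta)\le8\sqrt{(1+m\Phi(c))/l}.$$
*For a suitable multiple of $\theta$, the risk of the algorithm, averaged over the labeled sample, is at most $16(1+m\Phi(c))/l$.*

*(b) On a regular sample, the following holds for all $\theta=(\lambda,c)$. If $\mathcal J_\theta$ contains some $\phi$ with $\mathbb E[Y\phi(X)]\ge\frac12$, then*
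$$R_l(\mathcal J_\theta)\ge\tfrac1{12}\sqrt{m\Phi^*(c)/l}.$$
*If $l\le m\Phi^*(c)/576$, the risk of $\hat\phi_\theta$ is at least $\frac14$.*

The reason for (b) is that the irrelevant features can imitate any predictor on the labeled points. Each block must vanish in one view, so the imitation creates disagreement. Its cost is inversely proportional to $\operatorname{tr}(L_c^+)$.

### 3.2 Explicit Lower Bound

Let $V$ be a multiple of $N^2$. We place the views on $V/N^2$ parallel square lattices, at the points
$$(a,b,Ne_i),\qquad 1\le a,b\le N,\quad 1\le i\le V/N^2, \tag{1}$$
where $a,b$ are integers and the $e_i$ are orthonormal.

**Proposition 2 (Lattices need cycles).** *Let $N\ge34$, and compute $\Phi$ with the points (1). Some connected $c$ with at most $2V$ positive weights has $\Phi(c)\le CV^2\log N$. For every integer $0\le t<V/N^2$,*
$$\Phi_t\ge\Big(\frac V{208}\log_2\frac N{17}\Big)^2 .$$

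There are about $\log N$ relevant length scales. In a lattice, the flows of all scales share the same edges, and their costs add in squares. In a graph with few cycles, their costs add linearly. Together, the two propositions give our first main theorem.

**Theorem 1 (Lower bound).** *Let $N\ge34$, let $V$ be a multiple of $N^2$, and let $0\le t<V/N^2$ be an integer. For all $\mu\ge1$ and $l\ge1$, there is a blind-spot model whose samples are regular with probability at least $0.99$ for large $u$, and which has the following properties on regular samples.*

*(a) Some fixed $\theta$ with at most $2V$ positive agreement weights satisfies $\phi_0\in\mathcal J_\theta$ and*
$$R_l(\mathcal J_\theta)\le C\sqrt{\mu\log N/l}.$$
*Given the unlabeled points, a multiple of $\theta$ has expected risk at most $C\mu\log N/l$ when trained on $l$ fresh labels.*

*(b) If $c\in\mathcal G_t$ and $\mathcal J_\theta$ contains some $\phi$ with $\mathbb E[Y\phi(X)]\ge\frac12$, then*
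$$R_l(\mathcal J_\theta)\ge\kappa\sqrt{\mu\log^2N/l}.$$

*(c) If $l\le\kappa\mu\log^2N$, then $\hat\phi_\theta$ has risk at least $\frac14$ for every $\theta$ with $c\in\mathcal G_t$.*

Parts (b) and (c) hold simultaneously for all graphs in $\mathcal G_t$, all weights and all ridge parameters. They therefore apply to every selection procedure, including one that knows the distribution.

### 3.3 Asymptotics

*Trees.* With $t=0$ and $V=N^2$, we obtain $\mathfrak R_0(\phi_0)\ge\kappa\sqrt{\log V}\,\mathfrak R_\infty(\phi_0)$. Take $l$ of order $\mu\log^{3/2}V$ and let $V\to\infty$. The expected risk of the lattice then tends to $0$, while every tree has risk at least $\frac14$.

*Few cycles.* Suppose that $t=t(V)=o(V)$. For each $N$, the condition $t<V/N^2$ holds for all large multiples $V$ of $N^2$. The worst-case ratio $\mathfrak R_t/\mathfrak R_\infty$ is therefore unbounded.

## 4 Selecting a Graph with Few Cycles

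### 4.1 Blind-Spot Views

No other placement of the points $p_v$, in any dimension, gives a gap of larger order. Write
$$\Lambda=\log\Big(2+\frac V{t+1}\Big).$$

**Proposition 3 (Gain from cycles).** *For any $V$ distinct points in a Euclidean space and any integer $t\ge0$, we have $\Phi_t\le C\Lambda\,\Phi_\infty$. The bound is achieved without latent vertices.*

**Theorem 2 (Matching upper bound).** *In every blind-spot model, on every regular sample and for every integer $t\ge0$,*
$$\mathfrak R_t(\phi_0)\le C\sqrt\Lambda\ \mathfrak R_\infty(\phi_0).$$
*Suppose moreover that some $\hat\phi_\theta$ has risk below $\frac14$ on this sample. Then, for every $l'\ge1$, some parameter with weights in $\mathcal G_t$ has expected risk at most $C\Lambda\,l/l'$ when trained on the same unlabeled points and $l'$ fresh labels.*

For $V=(t+1)N^2$, $\Lambda$ is of order $\log N$. Theorems 1 and 2 then match, both in complexity and in labels.

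### 4.2 Arbitrary Kernels

For general views, we obtain a weaker bound from known approximation theorems.

**Theorem 3 (General upper bound).** *For any kernels, any sample, any $\phi$ and any integer $t\ge0$,*
$$\mathfrak R_t(\phi)\le C\min\{\log V,\ 1+V/t\}\ \mathfrak R_\infty(\phi),$$
*where $V/0=\infty$. This remains true if the penalty also has smoothness and labeled agreement terms, the cycle budget applying to the unlabeled weights.*

In particular, $V-1$ unlabeled agreement weights, chosen for the target, always come within a factor $O(\log V)$ of the best complexity available with all $\binom V2$.

## 5 Discussion and Conclusion

The agreement graph of (Maillard & Vayatis, 2009) can be reduced to $\delta V$ cycles at a cost depending only on $\delta$. We have shown that it cannot be reduced to $o(V)$ cycles at bounded cost, even for one known target and with every parameter retuned. For blind-spot views we have found the order of this cost.

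For arbitrary kernels, we have only placed the worst-case loss of trees between $\sqrt{\log V}$ and $\log V$. The lower bounds concern the penalty of Definition 1. The label bound is specific to this algorithm and to the square risk, and says nothing about misclassification. Finally, the views in our example are not conditionally independent given the label.

## Appendix - Proofs

### Flows and Two Known Theorems

Let $H$ be a connected graph with edge lengths $\rho_e\ge0$. A *demand* $z$ assigns a vector to each vertex, with sum zero. A *flow* for $z$ assigns a vector $F_e$ to each oriented edge, with net outflow $z_v$ at each vertex $v$. For positive weights $\omega$, put
$$W_H(z)=\min_F\sum_e\rho_e|F_e|,\qquad \mathcal E_\omega(z)=\min_F\sum_e|F_e|^2/\omega_e .$$

**Lemma 1.** $\ \inf_\omega\big(\sum_e\omega_e\rho_e^2\big)\,\mathcal E_\omega(z)=W_H(z)^2$.

*Proof.* Cauchy–Schwarz gives "$\ge$". For the converse, take a flow attaining $W_H(z)$, put $\omega_e=(|F_e|+\delta)/(\rho_e+\delta)$, and let $\delta\to0$. $\square$

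The *standard demand* is $z_v=e_v-\mathbf 1/V\in\mathbb R^V$ at view $v$, and zero at latent vertices. For a set $S$ of $n$ views,
$$\Big|\sum_{v\in S}z_v\Big|^2=n(1-n/V). \tag{2}$$
Eliminating vertices without demand by a Schur complement does not change $\mathcal E_\omega(z)$. Hence, by Thomson's principle, the standard demand has $\mathcal E_\omega(z)=\operatorname{tr}(L_c^+)$ when a connected $(H,\omega)$ represents $c$ as in Definition 2.

We use the following two results.

**(K1)** (Batson et al., 2012.) Let $L$ be the Laplacian of a connected weighted graph on $n$ vertices, and let $d>1$. Some reweighted subgraph with at most $\lceil d(n-1)\rceil$ edges has a Laplacian $L'$ with $L\preceq L'\preceq\big(\frac{\sqrt d+1}{\sqrt d-1}\big)^2L$.

**(K2)** (Fakcharoenphol et al., 2004, with the extra vertices removed by Gupta, 2001.) For any metric $\rho$ on $V$ points, there is a random tree $T$ on these points, with edge lengths given by $\rho$, whose path lengths satisfy $\mathbb E\rho_T(v,w)\le C\log V\cdot\rho(v,w)$ for all $v,w$.

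### Proof of Proposition 1

Under (R1), the sample spans each view. Every multi-predictor has the form
$$f_v=a_v(Y+\langle p_v,\xi\rangle)+\sum_j\langle\beta_{vj},Z_j\rangle,\qquad \beta_{vv}=0.$$
We have $\|f_v\|_v^2=a_v^2+\sum_j|\beta_{vj}|^2$ and $\mathbb E[Y\phi_f]=\bar a$, where $\bar a=\frac1V\sum_va_v$. By (R1), $\|f_v-f_w\|_U^2$ is within a factor $2$ of
$$(a_v-a_w)^2+|a_vp_v-a_wp_w|^2+\sum_j|\beta_{vj}-\beta_{wj}|^2. \tag{3}$$

*Part (a).* Take $\lambda_v=1/(2V)$, and scale $c$ so that $\sum c_{vw}|p_v-p_w|^2=\frac14$. Then $\operatorname{tr}(L_c^+)=4\Phi(c)$. The choice $a_v=1$, $\beta=0$ has penalty at most $1$, so $\phi_0\in\mathcal J_\theta$.

Now let $\pi_\theta(f)\le1$. Then $\frac1V\sum a_v^2\le2$, and $|Y+\langle p_v,\xi\rangle|\le2$. So the first coordinates contribute at most $\sqrt8$ to $|\phi_f|$.

For the blocks, put $E_j=\sum_{v<w}c_{vw}|\beta_{vj}-\beta_{wj}|^2$. By (3), $\sum_jE_j\le2$. Since $\beta_{jj}=0$,
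$$\Big|\frac1V\sum_v\beta_{vj}\Big|^2=\Big|\sum_v(e_j-\mathbf 1/V)_v\,\beta_{vj}\Big|^2\le(L_c^+)_{jj}E_j .$$
So the blocks contribute at most $\sqrt m\sum_j\sqrt{(L_c^+)_{jj}E_j}\le\sqrt{8m\Phi(c)}$. At every point of the support, therefore,
$$\sup_{\phi\in\mathcal J_\theta}\phi(x)^2\le K:=16(1+m\Phi(c)).$$
The ellipsoid $\mathcal J_\theta$ is the unit ball of an RKHS that depends only on the unlabeled points. Its kernel has diagonal at most $K$, which gives $R_l(\mathcal J_\theta)\le2\sqrt{K/l}$.

With the parameter $(K/l)\theta$, the algorithm is kernel ridge regression with ridge $K$ for the sum of squared errors. We use the classical leave-one-out identity. Take $l+1$ labeled points, with Gram matrix $G$ and label vector $y$. Since $\phi_0$ has norm at most $1$, we have $y=G^{1/2}\eta$ with $|\eta|\le1$. The residual at point $i$, after training on the other points, is
$$[(G+KI)^{-1}y]_i\,\big/\,[(G+KI)^{-1}]_{ii}.$$
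Each denominator is at least $1/(G_{ii}+K)\ge1/(2K)$. Also $|(G+KI)^{-1}y|^2\le1/(4K)$. The squared residuals thus sum to at most $K$. By exchangeability, the expected risk is at most $K/(l+1)$.

*Part (b).* We first show that the blocks can imitate any labeled values.

**Lemma 2.** *On a regular sample, let $\theta$ be arbitrary and let $f$ have $\bar a\ne0$. For every $y\in\mathbb R^l$, there is an $\tilde f$ with $\phi_{\tilde f}(x_i)=y_i$ for $i\le l$ and*
$$\pi_\theta(\tilde f)\le\frac{144\,|y|^2}{m\,\Phi^*(c)\,\bar a^2}\ \pi_\theta(f).$$

*Proof.* Put
$$P=\sum_v\lambda_va_v^2+\sum_{v<w}c_{vw}\big[(a_v-a_w)^2+|a_vp_v-a_wp_w|^2\big].$$
By (3), $P\le2\pi_\theta(f)$. We construct probability vectors $h_v\in\mathbb R^V$ with $h_v(v)=0$, such that $g_v=a_vh_v$ satisfies
$$\sum_v\lambda_v|g_v|^2+\sum_{v<w}c_{vw}|g_v-g_w|^2\le18P/\Phi^*(c). \tag{4}$$
Let $A=\max_v|a_v|$. For any probability vectors, $|g_v|\le|a_v|$ and
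$$|g_v-g_w|\le|a_v-a_w|+A|h_v-h_w|.$$

*Case 1: $\max a-\min a\ge A/2$.* Let $j_0$ and $j_1$ attain the minimum and the maximum of $a$. Put
$$\chi_v=\frac{a_v-a_{j_0}}{a_{j_1}-a_{j_0}},\qquad h_v=\chi_ve_{j_0}+(1-\chi_v)e_{j_1}.$$
Then $h_v(v)=0$ for all $v$, and $|g_v-g_w|\le(1+2\sqrt2)|a_v-a_w|$. The left side of (4) is at most $16P$.

*Case 2: $c$ is not connected.* On each component, let all the $h_v$ equal $e_j$ for one view $j$ outside that component. The left side of (4) is at most $P$.

*Case 3: neither of the above.* Then $|a_v|\ge A/2$ for every $v$. Since
$$a_v(p_v-p_w)=(a_vp_v-a_wp_w)-(a_v-a_w)p_w$$
and $|p_w|\le1$, we get $A^2\sum c_{vw}|p_v-p_w|^2\le8P$. Define
$$h_v(j)=\frac{(L_c^+)_{jj}-(L_c^+)_{vj}}{\operatorname{tr}(L_c^+)}.$$
These numbers are nonnegative by the maximum principle. They vanish for $j=v$ and sum to $1$ over $j$. Moreover,
$$\sum_{v<w}c_{vw}|h_v-h_w|^2=\frac{\operatorname{tr}(L_c^+L_cL_c^+)}{(\operatorname{tr}L_c^+)^2}=\frac1{\operatorname{tr}(L_c^+)}.$$
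The left side of (4) is at most $2P+2A^2/\operatorname{tr}(L_c^+)\le2P+16P/\Phi(c)$. This proves (4) in all cases.

By (R2), there are vectors $\zeta_j$ with $\mathbf Z_j\zeta_j=y$ and $|\zeta_j|^2\le2|y|^2/m$. Put
$$\tilde f_v=\bar a^{-1}\sum_jg_v(j)\langle\zeta_j,Z_j\rangle .$$
This is a function of view $v$, because $g_v(v)=0$. Its labeled values are $(a_v/\bar a)y$, and their average over $v$ is $y$. By (3), its penalty is at most $4|y|^2/(m\bar a^2)$ times the left side of (4). $\square$

Suppose that $\pi_\theta(f)\le1$ and $\bar a\ge\frac12$. Put $\tau=\sqrt{m\Phi^*(c)/(576\,l)}$. By Lemma 2, $\mathcal J_\theta$ realizes the labeled values $\tau\sigma$ for every sign vector $\sigma$. Hence $R_l(\mathcal J_\theta)\ge2\tau$.

Next, let $f^*$ be the minimizer and $y$ its vector of fitted values. Optimality under rescaling of $f^*$ gives $|y|^2\le l$. If its coefficient $\bar a$ is nonzero, apply Lemma 2 to $f^*$ and $y$. The resulting $\tilde f$ has the same loss as $f^*$, so $0<\pi_\theta(f^*)\le\pi_\theta(\tilde f)$. In all cases, then,
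$$\bar a^2\le144\,l/(m\Phi^*(c)).$$
Under the hypothesis on $l$, this is at most $\frac14$. The risk is at least $(1-\bar a)^2\ge\frac14$. $\square$

### Proof of Proposition 2

*Upper bound.* Give weight $1$ to the nearest-neighbor edges of each lattice. Join the corner $(1,1)$ of the first lattice to the same corner of every other one, also with weight $1$. There are at most $2V$ edges, and their squared lengths sum to at most $4V$. Effective resistances in an $N\times N$ grid are $O(\log N)$ (Chandra et al., 1996), so the same holds in this graph. Since $V\operatorname{tr}(L_c^+)$ is the sum of all pairwise resistances, $\operatorname{tr}(L_c^+)\le CV\log N$.

*Lower bound.* Let $(H,\omega)$ represent a connected $c\in\mathcal G_t$. We may assume that $H$ is connected. Place the latent vertices at the minimizers of Definition 2, coordinate by coordinate, and let $\rho_e$ be the Euclidean edge lengths. Then $\sum\omega_e\rho_e^2=\sum c_{vw}|p_v-p_w|^2$. By Lemma 1, it is enough to show that every flow $F$ for the standard demand satisfies
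$$W:=\sum_e\rho_e|F_e|\ge\frac V{208}\log_2\frac N{17}.$$

*Step 1: decomposing the graph.* Take a spanning tree $T$ of $H$. Mark the endpoints of the at most $t$ other edges. Also mark a centroid, that is, a vertex whose removal from $T$ leaves at most $V/2$ views in each component.

Call the subtree spanned by the marked vertices the *core*. Let $U$ consist of the marked vertices and the branch points of the core. Then $\#U\le4t+2\le4V/N^2$. The core is a union of fewer than $\#U$ paths, with endpoints in $U$ and no interior vertex in $U$. We call them *corridors*.

Each edge $e$ of $T$ outside the core is *pendant*. It is a bridge of $H$, and it separates some number $n_e\le V/2$ of views from the core. By (2),
$$|F_e|\ge\sqrt{n_e/2}. \tag{5}$$
We say that a view is *attached* to the first core vertex on its path to the core.

*Step 2: one scale.* Fix $1\le r\le N/17$. Call an edge *heavy* if $|F_e|>r$, and *light* otherwise. Put
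$$A_r=\sum_{e\text{ heavy}}\rho_e,\qquad B_r=\sum_{e\text{ pendant},\ n_e\le2r^2}\rho_en_e.$$

In each corridor that has light edges, delete the stretch from its first light edge to its last. Call a view *lost* if it is attached strictly between these two edges. Up to sign, the total demand of the views lost in one corridor is the difference of the flows on the two edges, so its norm is at most $2r$. These views number at most $V/2$, by the choice of the centroid. By (2), they therefore number at most $8r^2$. In total, at most $8r^2\#U$ views are lost.

Let $\Gamma$ consist of $U$, the surviving corridor edges, and the pendant edges with $n_e>2r^2$ that hang from surviving core vertices. Every edge of $\Gamma$ is heavy, by construction and by (5). Every component of $\Gamma$ meets $U$.

A component of length $a$ has a closed walk of length $2a$. Hence $\Gamma$ is covered by at most $\#U+2A_r/r$ balls of radius $r$. A ball of radius $2r$ meets at most one of the lattices, so it contains at most $(4r+1)^2\le25r^2$ views. Thus at most $25r^2\#U+50rA_r$ views lie within distance $r$ of $\Gamma$.

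A view that is not lost reaches $\Gamma$ through pendant edges with $n_e\le2r^2$. The distances of these views to $\Gamma$ therefore sum to at most $B_r$, and at most $B_r/r$ of them exceed $r$. Counting all the views gives
$$V\le33r^2\#U+50rA_r+B_r/r.$$
The first term is at most $V/2$, since $r\le N/17$. Hence
$$V/2\le50rA_r+B_r/r. \tag{6}$$

*Step 3: summing over scales.* Let $r$ range over the powers of $2$ in $[1,N/17]$. There are at least $\log_2(N/17)$ of them. Geometric summation and (5) give
$$\sum_r rA_r\le2W,\qquad \sum_r\frac{B_r}r\le4\sum_{e\text{ pendant}}\rho_e\sqrt{n_e/2}\le4W.$$
Summing (6), we obtain $\frac V2\log_2(N/17)\le104\,W$. $\square$

### Proof of Theorem 1

Choose $m\ge\max\{16N^2\mu,\ C(l+\log V)\}$. Center the points (1) and multiply them by $V^{-1}\sqrt{\mu/m}$. The original points have diameter at most $2N$, so the new points satisfy Definition 4.

By Proposition 2, the lattice weights have $m\Phi(c)\le C\mu\log N$. Every $c\in\mathcal G_t$ has $m\Phi^*(c)\ge m\Phi_t\ge\kappa\mu\log^2N$. Proposition 1 now gives all three parts. $\square$

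### Proof of Proposition 3

Let $\rho$ be the Euclidean distance and $z$ the standard demand. Let $W$ be the optimal flow cost for $z$ on the complete graph. By Lemma 1, $W^2=\Phi_\infty$.

Let $k_*$ be the least integer with $16^{k_*}>V/2$. For $0\le k\le k_*$, put $\nu_k=\min\{16^k,\lfloor V/2\rfloor+1\}$. Let $r_k(v)$ be the distance from $v$ to its $\nu_k$-th nearest point, counting $v$ itself first. The functions $r_k$ are $1$-Lipschitz and nondecreasing in $k$. Define
$$\tau_k=4^{-k}\sum_vr_k(v).$$

*Step 1: the scales are almost orthogonal.* We claim that
$$\Big(\sum_k\tau_k^2\Big)^{1/2}\le12\,W. \tag{7}$$
Let $\alpha_k\ge0$ with $\sum\alpha_k^2=1$. Define $G_v\in\mathbb R^V$ by
$$G_v(w)=\sum_k\alpha_k4^{-k}\big(r_k(v)-\rho(v,w)\big)_+ .$$
The $k$-th term is supported on the open ball $B_k(v)$ of radius $r_k(v)$, which has at most $\min\{16^k,V/2\}$ points. Therefore
$$\sum_v\langle z_v,G_v\rangle\ge\tfrac12\sum_k\alpha_k\tau_k .$$

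When $v$ is replaced by $v'$, the positive part changes by at most $2\rho(v,v')$, and only on $B_k(v)\cup B_k(v')$. Also,
$$\Big|\sum_k\alpha_k4^{-k}\mathbf 1_{B_k(v)}\Big|^2\le\sum_{k,k'}\alpha_k\alpha_{k'}4^{-|k-k'|}\le\tfrac53 .$$
It follows that $|G_v-G_{v'}|\le6\rho(v,v')$. Summation by parts against an optimal flow gives $\sum_v\langle z_v,G_v\rangle\le6W$. Optimizing over $\alpha$ proves (7).

*Step 2: centers.* For each $k$, scan the points by increasing $r_k$. Accept $v$ unless an already accepted point lies within distance $4r_k(v)$ of it. Let $S_k$ be the accepted set, so that $S_0$ contains every point.

Every $v$ is within $4r_k(v)$ of $S_k$. The closed balls of radius $r_k(s)$ around the centers $s\in S_k$ are disjoint. Hence $\#S_k\le V/\nu_k$, and $S_{k_*}$ is a single point.

If $v$ lies in the ball of $s\in S_k$, then $r_k(v)\ge\frac34r_k(s)$. Otherwise, some center accepted before $s$ would be within $4r_k(v)+r_k(s)<4r_k(s)$ of $s$. For $k<k_*$, this gives
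$$r_{k+1}(s)\le r_{k+1}(v)+r_k(s)\le\tfrac73r_{k+1}(v).$$
Averaging over the disjoint balls, we obtain
$$\sum_{s\in S_k}r_{k+1}(s)\le\tfrac73\,16^{-k}\sum_vr_{k+1}(v). \tag{8}$$

*Step 3: gathering.* Let $k_0$ be the least $k\ge1$ such that $k=k_*$ or $16^kt\ge4V$. Put $S=S_{k_0}$. Then $k_0\le C\Lambda$, and either $\#S=1$ or $\#S\le t/4$.

Start one unit of mass at every point. For $k=0,\dots,k_0-1$, move the mass $n_{s,k}$ present at $s\in S_k$ to the nearest point of $S_{k+1}$. Let $d_{s,k}\le4r_{k+1}(s)$ be the length of this move. We bound $\sum d_{s,k}\sqrt{n_{s,k}}$ using $\sqrt n\le4^k+4^{-k}n$.

For the first term, (8) gives $\sum_s4^kd_{s,k}\le38\,\tau_{k+1}$.

For the second, let $D_k(v)$ be the length of the first $k$ moves of the unit started at $v$. Its next move has length at most $D_k(v)+4r_{k+1}(v)$. By induction, $D_k(v)\le4\sum_{i\le k}2^{k-i}r_i(v)$. Thus
$$\sum_{k<k_0}\sum_s4^{-k}n_{s,k}d_{s,k}\le\sum_v\sum_{k<k_0}4^{-k}D_{k+1}(v)\le32\sum_{i\le k_0}\tau_i .$$
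Since $\tau_0=0$, (7) yields
$$\sum_{k<k_0}\sum_sd_{s,k}\sqrt{n_{s,k}}\le70\sum_{i=1}^{k_0}\tau_i\le840\sqrt{k_0}\,W. \tag{9}$$

*Step 4: a forest.* Consider nonnegative scalar flows $y$ on the arcs leaving the points outside $S$, with net outflow $1$ at each such point. Give them the cost $\sum_e\rho_e\sqrt{y_e}$. Stop each route of Step 3 at its first visit to $S$. By subadditivity of the square root, this gives such a flow with cost at most the bound (9).

The cost is concave and nondecreasing, so it is minimized at an extreme point of the flow polyhedron. Such a point is supported on a forest rooted at $S$, and $y_e$ is then the number $n_e$ of points below $e$. This forest satisfies $\sum_e\rho_e\sqrt{n_e}\le840\sqrt{k_0}\,W$.

Now push the vector demands $z_v$ along the forest to the roots. By (2), this also costs at most $840\sqrt{k_0}\,W$. It leaves a demand $z'$ supported on $S$. If $\#S=1$, then $z'=0$ and the forest is a tree, so Lemma 1 finishes the proof.

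*Step 5: joining the roots.* Suppose that $2\le\#S\le t/4$. By subtracting the forest flow from an optimal flow for $z$, we see that $z'$ has cost at most $841\sqrt{k_0}\,W$ on the complete graph. By Lemma 1, there are positive weights with
$$\Big(\sum_e\omega_e\rho_e^2\Big)\mathcal E_\omega(z')\le Ck_0W^2.$$
Take their Schur complement onto $S$. This preserves the second factor and does not increase the first. Then apply (K1) with $d=4$, which multiplies the product by at most $9$. By Lemma 1, $z'$ can be routed at cost $C\sqrt{k_0}\,W$ on a connected graph on $S$ with at most $4\#S\le t$ edges.

The union of this graph and the forest is connected, and deleting at most $t$ edges leaves a forest. It carries $z$ at cost $C\sqrt{k_0}\,W$. Lemma 1 gives $\Phi_t\le Ck_0W^2$. $\square$

### Proof of Theorem 2

If $\phi_0\in\mathcal J_\theta$, Khintchine's inequality gives $R_l(\mathcal J_\theta)\ge\kappa/\sqrt l$. With Proposition 1, this shows that
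$$\mathfrak R_\infty(\phi_0)\ge\kappa\sqrt{(1+m\Phi_\infty)/l},\qquad \mathfrak R_t(\phi_0)\le8\sqrt{(1+m\Phi_t)/l}.$$
Proposition 3 gives the first claim.

If some $\hat\phi_\theta$ has risk below $\frac14$, Proposition 1(b) gives $m\Phi_\infty<576\,l$. Then $m\Phi_t\le C\Lambda l$. Apply Proposition 1(a), which needs only (R1), with $l'$ labels. $\square$

### Proof of Theorem 3

Let $\phi=\phi_f$ with $\pi_\theta(f)\le1$. We may assume that all the $c_{vw}$ are positive. Indeed, adding a small constant to them and then halving the whole penalty keeps $\phi$ in the class, and multiplies the complexity by at most $\sqrt2$.

*The bound $1+V/t$.* For $t\ge1$, apply (K1) with $d=1+t/(V-1)$. Put $\gamma=\frac{\sqrt d+1}{\sqrt d-1}\le4(1+V/t)$. After rescaling, we obtain connected weights $c'$ on at most $V-1+t$ edges with $\gamma^{-2}L_c\preceq L_{c'}\preceq L_c$. Keeping the other parameters, we get $\mathcal J_\theta\subseteq\mathcal J_{\theta'}\subseteq\gamma\mathcal J_\theta$.

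*The bound $\log V$.* Put
$$\beta(\theta)^2=\sum_{i\le l}\ \sup_{\pi_\theta(g)\le1}\phi_g(x_i)^2 .$$
By the Khintchine–Kahane inequality, $\kappa\beta(\theta)/l\le R_l(\mathcal J_\theta)\le2\beta(\theta)/l$. This is the estimate of Theorem 1 in (Maillard & Vayatis, 2009).

For a multi-predictor $g$, let $\mathbf g_v$ be the vector of unlabeled values of $g_v$, divided by $\sqrt u$. Write
$$\pi_\theta(g)=\pi_0(g)+\sum_{v<w}c_{vw}|\mathbf g_v-\mathbf g_w|^2,$$
where the positive definite form $\pi_0$ contains all the other terms. Let $\|\cdot\|_*$ be the dual norm of $\sqrt{\pi_0}$. Duality for a sum of quadratic forms gives
$$\beta(\theta)^2=\min\sum_{i\le l}\Big(\|\psi_i\|_*^2+\sum_{v<w}|F_{vw,i}|^2/c_{vw}\Big).$$
The minimum is over linear functionals $\psi_i$ and vectors $F_{vw,i}$ such that, for all $g$,
$$\phi_g(x_i)=\psi_i(g)+\sum_{v<w}\langle F_{vw,i},\mathbf g_v-\mathbf g_w\rangle .$$

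This constraint depends on the flow $F_{vw}=(F_{vw,i})_{i\le l}$ only through its net outflows $z$. Take a minimizer and put $Q=\sum_i\|\psi_i\|_*^2$. Then $\beta(\theta)^2=Q+\mathcal E_c(z)$. If $\theta'$ is obtained by replacing $c$ with any connected $c'$, then
$$\beta(\theta')^2\le Q+\mathcal E_{c'}(z).$$

For $v\ne w$, define the metric $\rho(v,w)=|\mathbf f_v-\mathbf f_w|+\delta$, and put $A=\sum c_{vw}\rho(v,w)^2$. Choose $\delta>0$ so small that $\pi_0(f)+A\le2$. By Lemma 1, $z$ has a flow of cost at most $\sqrt{A\,\mathcal E_c(z)}$ on the complete graph.

Reroute each edge of this flow along the random tree of (K2). By the triangle inequality, some tree $T$ has
$$W_T(z)\le C\log V\sqrt{A\,\mathcal E_c(z)}.$$
By Lemma 1 and rescaling, there are weights $c'$ on $T$ with $\sum c'_e\rho_e^2=A$ and $\mathcal E_{c'}(z)\le C\log^2V\,\mathcal E_c(z)$. Hence $\pi_{\theta'}(f)\le2$ and $\beta(\theta')\le C\log V\,\beta(\theta)$. Halving the penalty puts $\phi$ back in the class, at the cost of another factor $\sqrt2$. $\square$
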